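# PARTIAL OBSERVATION IN DECOMPOSABLE GRAPHICAL MODELS: A COMPUTATIONAL TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

We determine when the hyper Dirichlet analysis of a decomposable model remains computationally feasible with incomplete data. The graph and the permitted patterns of observation, which include complete observation, are fixed. Complexity is measured in the worst case over the data and over the numbers of levels (one or more) of the variables.

There are three cases, recognized by forbidden configurations. In the first, the marginal likelihood has a closed form. In the second, it is NP-hard to approximate under the symmetric prior of total weight one. If all prior clique weights are at least one, however, data augmentation has spectral gap at least $1/(4n+1)$ for every sample of size $n$. In the third, the maximized likelihood and the marginal likelihood are both NP-hard to approximate, even with unit cell weights.

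The constant one cannot be lowered. For a three-way table with at most one value missing per case, the analysis takes randomized polynomial time for each fixed cell weight $w\ge1$ and is NP-hard for each fixed $w<1$.

*Key words and phrases.* Collapsibility, contingency tables, data augmentation, decomposable graphs, hyper Dirichlet law, marginal likelihood, missing data, NP-hardness, spectral gap.

## 1. Introduction

Dawid and Lauritzen (1993), cited below as DL, showed that a strong hyper Markov prior reduces the Bayesian analysis of complete data from a decomposable model to separate analyses of its cliques. Their subsection 5.3 turns to incomplete data. The weak hyper Markov property survives when the graph is collapsible onto the observed variables, but the strong property is already lost in a $2\times2$ table. Closed forms remain available when the observed sets are ancestral in one directed version of the graph [Spiegelhalter and Lauritzen (1990)]. Otherwise one usually resorts to simulation, such as data augmentation [Tanner and Wong (1987)]. We ask for which patterns of observation this method, or any other, can be relied on.

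Two small examples show the nature of the answer. Consider first a two-way table in which some cases are classified only by row and others only by column. Under the uniform prior, data augmentation has relaxation time at most $4n+1$, whatever the counts and the size of the table. Under the symmetric Dirichlet prior of total weight one, it is NP-hard to find the Bayes factor for independence to within a factor of two.

Consider next the chain $A-S-B$, with some complete cases, some recording only $A$ and some recording only $B$. The graph is collapsible onto each observed set, so the posterior law is hyper Markov. Nevertheless both maximum likelihood and Bayesian analysis are NP-hard, and no fixed cell weight repairs this. We show that three configurations, of which this is one, account for every such failure.

Factorizations of incomplete-data likelihoods go back at least to Rubin (1974), and were developed for graphical models by Geng and Li (2003). Lemma 3.1 below is of this kind. Dirichlet posteriors from censored cases were studied by Dickey, Jiang and Kadane (1987). The closest work on complexity is that of Sontag and Roy (2011) on topic models. They used log-concavity to obtain a polynomial sampler for weights above one, proved hardness for exponentially small weights and left the general question open. Our Theorem 2.6 gives hardness for every fixed weight below one. Maximum likelihood with a hidden separating variable, which corresponds to our first configuration, is known to be hard in related settings [Arora, Ge and Moitra (2012)]. The contributions here are the exhaustive classification, hardness under collapsible patterns, the bound for data augmentation and the sharp threshold.

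Section 2 states the results. Section 3 proves the positive assertions, and Sections 4 and 5 the negative ones. The graph theory is deferred to the Appendix.

## 2. Designs

### 2.1. *Incomplete data*

We use the notation of DL. Thus $\mathcal G=(V,E)$ is a decomposable graph, $X_v$ has a finite set $\mathcal I_v$ of levels, $\mathcal I=\prod_v\mathcal I_v$, and $M(\mathcal G)$ is the set of Markov distributions on $\mathcal I$.

A positive table $\lambda$ on $\mathcal I$, with total $\Lambda$, determines a hyper Dirichlet law. Its *clique weights* are the entries of the marginal tables $\lambda_C$ over the cliques $C$. The law has *cell weight* $w$ if $\lambda\equiv w$. It is the *Perks law* if $\lambda\equiv1/|\mathcal I|$.

**DEFINITION 2.1.** A *design* is a pair $(\mathcal G,\mathcal D)$, where $\mathcal D$ is a family of subsets of $V$, called *patterns*, and $V\in\mathcal D$.

The data are a list of $n$ cases, each consisting of a pattern $D$ and a value $x_D$. Missingness is taken to be ignorable. The likelihood, its maximum and the marginal likelihood are

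$$L(\theta)=\prod_{\text{cases}}\theta_D(x_D),\qquad \hat L=\max_{\theta\in M(\mathcal G)}L(\theta),\qquad Z=\mathbf E\,L(\theta).$$

A *completion* assigns values to everything that is missing. *Data augmentation* is the Markov chain on completions which draws $\theta$ from the complete-data posterior and then redraws all missing values given $\theta$.

In statements about complexity the design is fixed. An instance consists of the level sets, the rational table $\lambda$ written in unary, and the list of cases. A variable may have a single level. If all variables outside $U\subseteq V$ do, the model and prior reduce to those for $\mathcal G_U$, and each pattern $D$ to its *trace* $D\cap U$.

We call a quantity *hard* if it is NP-hard to approximate within a factor of two. A *sampler* draws a completion from within total variation $\varepsilon$ of its posterior distribution, in time polynomial in $1/\varepsilon$ and the size of the instance. The analysis is *tractable* if there is a sampler and, in such time, $Z$ can also be estimated within a factor $1+\varepsilon$ with probability at least $3/4$.

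### 2.2. *Orderings and obstructions*

For an ordered partition $(T_1,\dots,T_r)$ of $V$ into *blocks*, put $P_j=\mathrm{bd}(T_j)\cap(T_1\cup\dots\cup T_{j-1})$.

**DEFINITION 2.2.** The partition is an *adapted ordering* if each $T_j\cup P_j$ is complete and every pattern that meets $T_j$ contains $P_j$.

**DEFINITION 2.3.** An *obstruction* is an induced subgraph of one of the following kinds.

- **(O1)** A path with nonadjacent ends $a,b$, on which some pattern has trace $\{a,b\}$.
- **(O2)** A path with nonadjacent ends $a,b$, on which two patterns have traces $\{a\}$ and $\{b\}$.
- **(O3)** Four vertices $a,b,c,d$, with all edges except $ab$, on which two patterns have traces $\{a,c\}$ and $\{b,d\}$.

An edge $uv$ is *crossed* if two patterns have traces $\{u\}$ and $\{v\}$ on it.

The traces in (O2) and (O3) are complete sets, so these graphs are collapsible onto them and Proposition 5.11 of DL applies.

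**PROPOSITION 2.4.** *A design has an adapted ordering if and only if it has no obstruction. The blocks can then be taken to be single vertices if and only if no edge is crossed.*

**PROOF.** See the Appendix. □

For example, a complete graph has no obstruction, whatever the patterns. On $A-S-B$, the ordering $(\{A,S\},\{B\})$ is adapted to the patterns $\{A\}$, $\{S\}$, $\{S,B\}$ and $V$. Adding the pattern $\{B\}$ creates (O2).

### 2.3. *The classification*

**THEOREM 2.5.** *Every design falls under exactly one of the following cases.*

(i) *There is no obstruction and no crossed edge. For every hyper Dirichlet prior, $Z$ is an explicit product of rising factorials.*

(ii) *There is no obstruction, but some edge is crossed. The log-likelihood is concave in suitable parameters. For priors with all clique weights at least one, data augmentation has spectral gap at least $1/(4n+1)$ and the analysis is tractable. Under the Perks law, $Z$ is hard.*

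(iii) *There is an obstruction. Then $\hat L$ is hard, and $Z$ is hard under the Perks law and under every fixed rational cell weight $w>0$.*

**THEOREM 2.6.** *Let $\mathcal G$ be complete on three vertices, let the patterns be the sets of size at least two, and fix a rational cell weight $w>0$. The analysis is tractable if $w\ge1$, and $Z$ is hard if $w<1$.*

Hardness of $Z$ also excludes simulation, by a standard argument.

**LEMMA 2.7.** *For a fixed design and class of priors, a sampler makes the analysis tractable. Hence, if $Z$ is hard, no sampler exists unless* NP = RP.

**PROOF.** Write $Z$ as the product of the predictive probabilities of the successive cases. Each is the posterior mean, over completions of the earlier cases, of an explicit complete-data predictive probability. The latter lies between $\{\min\lambda/(\Lambda+n)\}^{|V|}$ and 1. Polynomially many draws therefore estimate every factor to relative error $\varepsilon/(4n)$ with high probability. □

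## 3. Designs without obstructions

### 3.1. *Factorization*

Fix an adapted ordering. For $\beta=(j,x_{P_j})$, let $\theta_\beta$ be the distribution of $X_{T_j}$ given $X_{P_j}=x_{P_j}$. We use the same symbol for its margins.

**LEMMA 3.1.** *The model consists of the products $\theta(x)=\prod_j\theta_{(j,x_{P_j})}(x_{T_j})$. Under the prior the $\theta_\beta$ are independent and Dirichlet, with weights $\lambda_{T_j\cup P_j}(\cdot,x_{P_j})$. For each pattern $D$,*

$$\theta_D(x_D)=\prod_{j:\,T_j\cap D\ne\varnothing}\theta_{(j,x_{P_j})}(x_{T_j\cap D}).\tag{1}$$

**PROOF.** Numbering the vertices block by block gives a perfect directed version of $\mathcal G$. By Proposition 3.15 and Lemma 7.2 of DL, its conditional probability vectors are independent and Dirichlet, and those within a block combine to give the stated law for $\theta_\beta$.

To obtain (1), sum over the missing variables, starting from the last block. A block disjoint from $D$ contributes 1. Any other block leaves a factor that depends on $x_D$ alone, because $P_j\subseteq D$. □

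Thus $L$ is a product of nonnegative linear functions, each of a single $\theta_\beta$. It follows that $\log L$ is concave and that the $\theta_\beta$ are independent a posteriori. If all clique weights are at least one, so are the weights in the lemma, and each $\theta_\beta$ has a log-concave posterior density.

If the blocks are single vertices, each factor in (1) is a coordinate of some $\theta_\beta$. Then $Z$ is a product of Dirichlet moments

$$\mathbf E\prod_i\theta_i^{n_i}=\frac{\prod_i(\lambda_i)_{n_i}}{(\lambda_+)_{n_+}},\tag{2}$$

where $(x)_m=x(x+1)\cdots(x+m-1)$. This is the known ancestral case, and proves Theorem 2.5(i).

### 3.2. *An inequality on the simplex*

For $\theta$ in the open probability simplex on $m$ points and $\xi\in[0,1]^m$, let $\theta^{t\xi}$ be the probability vector proportional to $(\theta_ie^{t\xi_i})$. Define

$$|\nabla g|(\theta)=\max_{\xi\in[0,1]^m}\Big|\frac d{dt}g(\theta^{t\xi})\Big|_{t=0}.$$

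This is the local Lipschitz constant of a $C^1$ function $g$ for Hilbert's metric

$$\rho(\theta,\theta')=\max_{i,j}\log\frac{\theta_i\theta_j'}{\theta_j\theta_i'}.$$

We use the following theorem of Lovász and Vempala (2007). If $\pi$ has a log-concave density on a convex body, and the body is partitioned into measurable sets $S_1,S_2,S_3$, then

$$\pi(S_3)\ge d(S_1,S_2)\,\pi(S_1)\,\pi(S_2).\tag{3}$$

Here $d(u,v)=|u-v||p-q|/(|p-u||v-q|)$, where $p,u,v,q$ lie in this order on a chord with ends $p,q$. On the simplex, $d=e^\rho-1\ge\rho$.

**LEMMA 3.2.** *Let $\pi$ have a log-concave density on the simplex. If $g$ is $C^1$, and $g$ and $|\nabla g|$ are bounded, then $\operatorname{Var}_\pi g\le16\,\mathbf E_\pi|\nabla g|^2$.*

**PROOF.** We follow Cheeger's argument. Let $\mu$ be a median of $g$, and let $f$ be either of $(g-\mu)_\pm^2$. Write $f_\delta(\theta)$ for the supremum of $f$ over the $\rho$-ball of radius $\delta$ about $\theta$. By (3),

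$$\pi(f\le t<f_\delta)\ge\delta\,\pi(f>t)\,\pi(f_\delta\le t).$$

Integrate over $t>0$, divide by $\delta$ and let $\delta\to0$. Since $f$ vanishes with probability at least $1/2$, we obtain $\mathbf E|\nabla f|\ge\frac12\mathbf Ef$. Adding the two cases gives

$$\mathbf E(g-\mu)^2\le4\,\mathbf E\big(|g-\mu|\,|\nabla g|\big).$$

The Cauchy–Schwarz inequality completes the proof. □

### 3.3. *Data augmentation*

Log-concavity has been used to analyse other Gibbs samplers [Chen, Chewi, Salim and Wibisono (2022) and Ascolani, Lavenant and Zanella (2024)]. Working in Hilbert's metric removes all dependence on the dimension.

**THEOREM 3.3.** *Suppose that the design has no obstruction and all clique weights are at least one. Then data augmentation has spectral gap at least $1/(4n+1)$, whatever the graph, the levels and the data.*

**PROOF.** All expectations are conditional on the data. The chain is reversible, has nonnegative spectrum, and has Dirichlet form $\mathbf E\operatorname{Var}(h\mid\theta)$ for a function $h$ of the completion [Liu, Wong and Kong (1994)]. Put $g(\theta)=\mathbf E(h\mid\theta)$. It suffices to show that

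$$\operatorname{Var}g\le4n\,\mathbf E\operatorname{Var}(h\mid\theta).\tag{4}$$

Given $\theta$, the cases are completed independently. By (1), each is completed block by block, with $X_{T_j}$ drawn from the appropriate $\theta_\beta$ conditioned on the observed part of that block.

Choose a direction $\xi_\beta$ for every $\beta=(j,x)$. The derivative of $g$ in that direction is $\operatorname{Cov}(h,U_\beta\mid\theta)$, where

$$U_\beta=\sum_{\text{cases}}\mathbf 1\{X_{P_j}=x\}\Big[\xi_\beta(X_{T_j})-\mathbf E\{\xi_\beta(X_{T_j})\mid\theta,\text{ earlier blocks}\}\Big].$$

Since $\xi_\beta$ takes values in $[0,1]$, we have $\operatorname{Var}(U_\beta\mid\theta)\le n/4$. The $U_\beta$ are also uncorrelated given $\theta$. Indeed, within one case, terms from different blocks are martingale differences, while terms from the same block with different $x$ have product zero.

Bessel's inequality, followed by maximization over the directions, now gives

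$$\sum_\beta|\nabla_\beta g|^2\le\frac n4\operatorname{Var}(h\mid\theta).$$

The $\theta_\beta$ are independent with log-concave densities. Hence the Efron–Stein inequality and Lemma 3.2 give $\operatorname{Var}g\le16\sum_\beta\mathbf E|\nabla_\beta g|^2$, and (4) follows. □

The order $1/n$ is best possible. One binary variable with a uniform prior, missing in all $n$ cases, gives gap $2/(n+2)$ [Diaconis, Khare and Saloff-Coste (2008)].

Under the conditions of the theorem, every completion has posterior probability at least $(\Lambda+n)^{-n|V|}$. From any starting point, total variation $\varepsilon$ is therefore reached in

$$O\{n^2|V|\log(\Lambda+n)+n\log(1/\varepsilon)\}$$

steps. Each step can be simulated to the required accuracy in polynomial time. With Lemma 2.7, this proves all the positive assertions of Theorems 2.5 and 2.6.

## 4. Designs with an obstruction

### 4.1. *A matching problem*

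All our reductions start from three-dimensional matching. There are three disjoint *parts* of $k$ elements each, and a list of $J$ triples, each having one element in each part. We write $j\ni e$ if triple $j$ contains element $e$, and $\nu_e$ for the number of such triples.

An instance is *positive* if it contains $k$ disjoint triples, and *negative* if every family of disjoint triples has at most $(1-\eta)k$ members. Petrank (1994) proved that, for some constant $\eta>0$, these two kinds are NP-hard to distinguish even when all $\nu_e\le3$. We may assume that every element lies in some triple. Listing each triple twice, we then have $2\le\nu_e\le6$ and $2k\le J\le6k$.

**LEMMA 4.1.** *In a negative instance, let $x_j\ge0$ satisfy $|\sum_{j\ni e}x_j-1|\le1/10$ for every $e$. Then at least $\eta k$ of the $x_j$ lie in $[1/7,2/3]$.*

**PROOF.** The triples with $x_j>2/3$ are disjoint, and so leave at least $3\eta k$ elements uncovered. Each such element lies in a triple with $0.9/6\le x_j\le2/3$. □

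Each reduction involves a constant exponent $q$, chosen last, after which $k$ is assumed large. Implied constants depend on neither $k$ nor $q$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and put

$$\phi(z)=z-1-\log z\ge0.$$

### 4.2. *Maximum likelihood*

The idea is to make the separator terms in the denominator of the Markov factorization act as negative counts. The likelihood then rewards sparse solutions of a system of linear equations.

**PROPOSITION 4.2.** *If the design has an obstruction, then $\hat L$ is hard.*

**PROOF.** Restrict to the vertex set $U$ of the obstruction, and put $W=U\setminus\{a,b\}$. Let $\mathcal D_0$ be the set of one or two traces named in Definition 2.3. Every distribution in the model satisfies $X_a\perp\!\!\!\perp X_b\mid X_W$.

*Levels.* Let $s=(j,\sigma)$ range over $\{1,\dots,J\}\times\{0,1\}$. On a path, give each vertex of $W$ these $2J$ levels and put $\omega_s=(s,\dots,s)$. In (O3), let $X_c$ take the values $\sigma$ and $X_d$ the values $j$, and put $\omega_s=(\sigma,j)$.

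The levels of $X_b$ are 0 and 1. Those of $X_a$ are 0, a symbol $*$, the elements $e$ and the indices $j$. Let $\alpha_{j1}$ be uniform on the elements of triple $j$, and let $\alpha_{j0}$ be the unit mass at $*$. On a path, replace each $\alpha_{j\sigma}$ by its average with the unit mass at $j$.

Let $\theta^s$ be the distribution under which $X_W=\omega_s$, $X_b=1$ and $X_a\sim\alpha_s$. The margins of a measure $\sum_st_s\theta^s$ on the sets in $\mathcal D_0$ are determined by the sums

$$t_{j0}+t_{j1}\quad(\text{all }j),\qquad\sum_{j\ni e}t_{j1}\quad(\text{all }e).\tag{5}$$

Conversely, each sum occurs as an entry of one of these margins, multiplied by a constant in $[1/6,1]$.

Let $r_D$, $D\in\mathcal D_0$, be the margins obtained by formally setting every sum in (5) equal to $1/J$. They are probability vectors whose entries are multiples of $1/(6J)$. The support of $r_D$ contains that of each $\theta^s_D$.

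*Data.* Put $M=6k^6$ and $N=6Jk^q$, where $q\ge30$. For each $D\in\mathcal D_0$, take $N$ cases with relative frequencies $r_D$. For each $s$, take the following complete cases $(x_a,x_W,x_b)$:

- $M\alpha_s(y)$ copies of $(y,\omega_s,0)$, for every $y\ne0$;
- $M$ copies of $(0,\omega_s,1)$;
- one copy of $(0,\omega_s,0)$.

Given $\theta$, let $p_s^{uv}$ be the probability that $X_W=\omega_s$, $\mathbf 1\{X_a\ne0\}=u$ and $X_b=v$. Let $\hat\alpha_s$ be the distribution of $X_a$ given $X_W=\omega_s$ and $X_a\ne0$. By conditional independence,

$$p_s^{00}p_s^{11}=p_s^{10}p_s^{01}.\tag{6}$$

Write $y_s=Np_s^{10}/M$, $z_s=Np_s^{01}/M$ and $\Delta=\sum_{D\in\mathcal D_0}\mathrm{KL}(r_D\|\theta_D)$. Up to an explicit additive constant, the log-likelihood is

$$\ell=-N\Delta+\sum_s\Big[M\{2+\log y_s+\log z_s-\mathrm{KL}(\alpha_s\|\hat\alpha_s)\}+\log(Np_s^{00})\Big].\tag{7}$$

*Positive instances.* Fix a perfect matching. Call $(j,1)$ selected if $j$ belongs to it, and $(j,0)$ selected otherwise.

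Let $X_W$ take only the values $\omega_s$. Set $\hat\alpha_s=\alpha_s$ and $y_s=z_s=1$. Put $p_s^{11}=t$ for selected $s$ and $p_s^{11}=M^2/N$ for the others, and define $p_s^{00}$ by (6). Total mass one is attained with $Jt=1-O(kM^2/N)$, and the resulting distribution is Markov. We have $Np_s^{00}=1$ for unselected $s$, and $1/N\le Np_s^{00}\le1$ for selected $s$.

Write each $\mathrm{KL}(r_D\|\theta_D)$ as $-\log\theta_D(\operatorname{supp}r_D)$ plus the divergence of $r_D$ from $\theta_D$ conditioned on that support. The first terms contribute at most

$$\sum_s(2M+2Np_s^{00})+O(k^2M^2/N)$$

to $N\Delta$. The conditioned margins are within $O(kM^2/N)$ of the $r_D$. Bounding $\mathrm{KL}$ by $\chi^2$, the second terms thus contribute $O(k^3M^4/N)=O(1)$. Hence

$$\max\ell\ge-J\log N-O(k).\tag{8}$$

*Negative instances.* Consider any $\theta$ with $\ell\ge-k^2$. Since $\mathrm{KL}(r_D\|\theta_D)\ge1-\theta_D(\operatorname{supp}r_D)$,

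$$\Delta\ge\theta(X_a=0\text{ or }X_b=0)=\sum_s(p_s^{10}+p_s^{01}+p_s^{00})+\zeta,$$

where $\zeta\ge0$ comes from values of $X_W$ other than the $\omega_s$. Substitution in (7) gives

$$-\ell\ge N\zeta+M\sum_s\{\phi(y_s)+\phi(z_s)+\mathrm{KL}(\alpha_s\|\hat\alpha_s)\}+\sum_s\{1+\phi(Np_s^{00})\}.\tag{9}$$

Every term on the right is nonnegative, and so at most $k^2$. Consequently $y_s,z_s\in[1/2,2]$ and $Np_s^{00}\le2k^2$. By Pinsker's inequality, $\|\alpha_s-\hat\alpha_s\|_1=O(k^{-2})$. Returning to (7), we also find $\Delta=O(kM/N)$.

Values of $X_W$ other than the $\omega_s$ occur only on a path, and we next show that they have little mass. Let $v$ be the neighbour of $a$, and put

$$\xi_s=\theta(X_a=0\mid X_v=s),\qquad o_s=\theta(X_v=s,\ X_W\ne\omega_s).$$

By the Markov property, $o_s\xi_s\le\zeta\le k^2/N$, whereas $\theta(X_W=\omega_s)\,\xi_s\ge p_s^{01}\ge M/(2N)$. Hence $\sum_so_s\le2k^2/M$.

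It follows that $\theta$ is within $O(k^{-2})$, in total variation, of $\sum_st_s\theta^s$ with $t_s=p_s^{11}$. The bound on $\Delta$ then shows that every sum in (5) equals $1/J+O(k^{-2})$.

Apply Lemma 4.1 to $x_j=Jt_{j1}$. For every $j$, at least one of $t_{j0},t_{j1}$ is at least $1/(7J)$, and for at least $\eta k$ indices both are. For each such $s$, (6) gives $Np_s^{00}\le28JM^2/N\le k^{14}/N$. From (9),

$$\max\ell\le-(J+\eta k)(\log N-14\log k).\tag{10}$$

The right side exceeds $-k^2$, so the bound also covers the $\theta$ excluded earlier.

For $q$ large enough, the bounds (8) and (10) differ by at least $k$. □

### 4.3. *Marginal likelihood*

We pass from $\hat L$ to $Z$ by replicating the data, as in Tosh and Dasgupta (2019).

**LEMMA 4.3.** *Fix the design. Under the Perks law or a fixed cell weight, and for $n\ge2$,*

$$0\le\log\hat L-\log Z=O\{|\mathcal I|\log(n|\mathcal I|)\}.$$

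**PROOF.** The first inequality is clear. Let $\mu=\min(1,\min\lambda)$. In (2) we have

$$(\lambda_i)_{n_i}\ge(\mu/n)\,n_i!,\qquad(\lambda_+)_{n_+}\le n_+!\,(n+1)^{\lambda_+}.$$

Also $\prod_in_i!/n_+!\ge\prod_i\theta_i^{n_i}$ for every probability vector $\theta$. Multiply these bounds over a perfect directed version of $\mathcal G$. The marginal probability of any completed data set is then at least $(\mu/n)^{|V||\mathcal I|}(n+1)^{-|V|\Lambda}$ times its probability under any $\theta\in M(\mathcal G)$. Now sum over completions. □

Repeat the data of Proposition 4.2 $|\mathcal I|$ times. The instance still has size polynomial in $k$. The gap in $\log\hat L$ becomes at least $k|\mathcal I|$, while the error in Lemma 4.3 is $O(q|\mathcal I|\log k)$. This proves Theorem 2.5(iii).

## 5. Small prior weights

We now treat saturated models. Here the log-likelihood is concave, and the reward for sparse solutions comes from the prior.

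### 5.1. *Two-way tables*

Restricting to a crossed edge, we complete the proof of Theorem 2.5 with the following result.

**PROPOSITION 5.1.** *For a two-way table with cases classified by row alone or by column alone, $Z$ is hard under the Perks law.*

**PROOF.** We adapt the numerical encoding of matchings in Garey and Johnson (1979). Put $Q=10k$, and number the elements of each part from 1 to $k$.

The triple $(i_1,i_2,i_3)$ gives a row of value $3Q^4+i_1Q+i_2Q^2+i_3Q^3+2$. The element $e$ numbered $i$ in part $h$ gives $\nu_e$ columns, one *real* and the others *dummy*, each of value $Q^4+iQ^h$ plus an offset. In parts 1, 2, 3 the offsets are $1,1,0$ for real columns and $0,0,2$ for dummy columns.

The $J$ rows and the $3J$ columns have the same total value $K=O(k^5)$. If a set of columns has the same value as one row, comparison of sizes shows that it has three members. Comparison of digits in base $Q$ then shows that they represent the elements of that row's triple, and are all real or all dummy.

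For each row and each column, take $200k^2K$ times its value as the number of cases classified there. Enlarge the table to $k^q\times k^q$ by adding unobserved levels, so that the cell weight is $w=k^{-2q}$. The sample size is $n=400k^2K^2$, which does not depend on $q$.

Let $r,c$ be the vectors of row and column values divided by $K$. Up to an explicit factor, $Z$ equals

$$Z_0=\mathbf E\,e^{-n\Delta/2},\qquad\Delta=\mathrm{KL}(r\|\theta_{\rm row})+\mathrm{KL}(c\|\theta_{\rm col}).$$

*Positive instances.* Assign real columns to the rows of a perfect matching and dummy columns to the other rows. This gives a table $\theta^*$ with margins $r,c$ and with $3J$ positive cells.

The joint prior density of these cells is at least $w^{3J}/2$. The set on which $\theta\ge(1-1/n)\theta^*$ has volume $n^{-3J}/(3J)!$ in these coordinates, and on it $e^{-n\Delta/2}\ge1/4$. Thus

$$Z_0\ge k^{-O(k)}w^{3J}.\tag{11}$$

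*Negative instances.* Suppose that $n\Delta/2\le k^2$. By Pinsker's inequality, each margin is within $1/(10K)$ of its target in $\ell_1$.

Call a cell of the original $J\times3J$ table *heavy* if its probability is at least $\varepsilon=1/(30J^2K)$. Regard heavy cells as edges on the $4J$ rows and columns. All other cells together have mass at most $3/(10K)$. In each connected component, the total row value and total column value therefore differ by at most $1/2$. Being integers, they are equal. In particular every component contains a row.

Let $m$ be the number of rows lying in components with two or more rows. The remaining components contain all but $3m$ columns. They therefore include at least $k-3m$ real columns from the first part, and these yield disjoint triples. Hence $m\ge\eta k/3$. There are at most $J-m/2$ components, and so at least $u=\lceil3J+\eta k/6\rceil$ heavy cells.

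By (2) and Markov's inequality, $u$ given cells are all heavy with prior probability at most $(w/\varepsilon)^u$. Summing over the choice of cells,

$$Z_0\le e^{-k^2}+k^{O(k)}w^{3J+\eta k/6}.\tag{12}$$

For $q$ large enough, (11) exceeds (12) by a factor of at least $e^k$. □

### 5.2. *Three-way tables*

It remains to prove hardness in Theorem 2.6. Fix $w<1$. We use the triangulated tori of Holyer (1981); see also Colbourn (1984). Each torus repeats one unknown in many cells, which amplifies the singularity of the prior density at zero.

*Construction.* Let $g$ be a large constant multiple of 3. Join points of $\mathbb Z_g^2$ that differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Give $(i,i')$ the *class* $i+i'\bmod3$, so that adjacent points have different classes. The triangles of this graph fall into $g^2$ black and $g^2$ white ones, and each edge lies in one of each colour.

Choose three black and three white triangles as *sites*, with no common or adjacent vertices between different sites. There remain $F=g^2-3$ *ordinary* triangles of each colour. These are connected through shared edges, since one can pass around each vertex of a site. We require

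$$\eta F(1-w)\ge19.\tag{13}$$

Take one torus for each triple, and assign one black and one white site to each of its elements. For each element $e$, identify its $\nu_e$ black sites, respecting classes, and likewise its white sites. Call the resulting graph $H$. No new triangles arise, because adjacent site vertices always belong to the same site.

The levels of the three variables are the three classes of vertices of $H$. A pair $f$ of vertices from different classes specifies a line of the table. Call a cell *live* if it is a triangle of $H$, and *dead* otherwise. There are $O(k)$ live cells and $O(k^3)$ cells in all.

Give each edge $f$ of $H$ the demand $m_f=1$, except that $m_f=\nu_e-1$ on the black site of $e$. Suppose that a nonnegative table on the live cells has line sums $m_f$. By connectedness, its ordinary cells in torus $j$ have a common value $x_j$ if black, and $1-x_j$ if white. The black and white sites of $e$ then have the values

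$$\sum_{j\ni e}x_j-1\qquad\text{and}\qquad1-\sum_{j\ni e}x_j,\tag{14}$$

so both vanish. Conversely, the indicator $x$ of a perfect matching gives such a table.

Put $u=k^q$ and $N=u^2$, where $q\ge4$. The data consist of $Nm_f$ cases observed on the line $f$, for each edge $f$ of $H$.

*The integral.* Represent $\theta$ as $\gamma/\gamma_+$, where the $\gamma_i$ are independent gamma variables with shape $w$ and rate 3. Write $\gamma(f)$ for line sums. The total $\gamma_+$ is independent of $\theta$, and $3\gamma_+$ is the sum of $\gamma(f)$ over all lines. Hence $Z$ equals, up to an explicit factor whose logarithm is easily computed,

$$Z_0=\mathbf E_{\rm dead}\int e^{-\Phi}\prod_{i\text{ live}}\gamma_i^{w-1}\,d\gamma_i,\qquad\Phi=\sum_{f\in H}Nm_f\,\phi\!\left(\frac{\gamma(f)}{Nm_f}\right).$$

Under $\mathbf E_{\rm dead}$ the dead cells are independent gamma variables with shape $w$. The rate of each is the number of its lines that are not edges of $H$, which is 1, 2 or 3.

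*Positive instances.* Let $y$ be the zero–one table of a perfect matching. With probability at least $1/2$, the dead cells total at most $u$. If also $Ny_i\le\gamma_i\le Ny_i+u$ for each live cell, then $\Phi=O(k)$.

Each of the $JF$ cells with $y_i=1$ contributes at least $u(2N)^{w-1}\ge u^{2w-1}/2$. Each of the other $JF+6k$ live cells contributes at least $u^w$. Thus

$$Z_0\ge e^{-O(k)}u^{JF(3w-1)}.\tag{15}$$

*Negative instances.* Let $\mathcal A$ be the set on which the dead cells total at most $ku$ and $|\gamma(f)-Nm_f|\le ku$ for every edge $f$.

We first dispose of its complement. Since $\phi(z)\ge z/4$ for $z\ge4$, we have $e^{-\Phi/2}\le e^{O(k)}\prod_{i\text{ live}}e^{-\gamma_i/N}$. Therefore

$$\int e^{-\Phi/2}\prod_{i\text{ live}}\gamma_i^{w-1}\,d\gamma_i\le N^{O(k)},$$

uniformly in the dead cells. Their total exceeds $ku$ with probability at most $2^{|\mathcal I|}e^{-ku/2}\le e^{-k^2}$. If a line sum violates its bound, then $\Phi\ge k^2/24$. The complement of $\mathcal A$ thus contributes at most $e^{-k^2/48}N^{O(k)}$.

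On $\mathcal A$, the live cells have line sums $Nm_f+O(ku)$. Define $x_j$ by letting $Nx_j$ be the integer part of a fixed ordinary black cell in torus $j$. Every ordinary cell of that torus is then within $O(ku)$ of $Nx_j$ or $N(1-x_j)$, according to its colour. Nonnegativity, applied as in (14), shows that the site cells are $O(ku)$ and that $\sum_{j\ni e}x_j=1+O(k/u)$.

There are at most $(2N)^J$ possible vectors $x$. Each confines every live cell to an interval of length $O(ku)$. The integral of $\gamma^{w-1}$ over such an interval is always $O(ku^w)$. It is $O(ku^{2w-1})$ if the interval lies above $N/8$.

In every torus the intervals of at least one colour lie above $N/8$. By Lemma 4.1, in at least $\eta k$ tori those of both colours do. The contribution of $\mathcal A$ is therefore at most

$$k^{O(k)}\,u^{2J+6k}\,u^{JF(3w-1)}\,u^{-\eta kF(1-w)}\le k^{O(k)}u^{-k}\,u^{JF(3w-1)},$$

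by (13) and $J\le6k$. For $q$ large enough, the two contributions together fall below (15) by a factor of at least $e^k$. This proves Theorem 2.6. □

**NOTE.** Regard the cells as topics and the lines as words, each topic emitting its three lines with equal probability. The posterior above is then that of the topic proportions of one document in latent Dirichlet allocation. Unless NP = RP, the sampling problem of Sontag and Roy (2011) therefore has no polynomial solution for any fixed rational symmetric weight below one.

## 6. Comparison of models

The graph without edges falls under Theorem 2.5(i) for every family of patterns. With compatible priors in the sense of DL, the Bayes factor of $\mathcal G$ against complete independence is thus hard whenever $Z$ is. In particular, Proposition 5.1 concerns the Bayes factor for a single edge. On the other hand, the Bayes factor between two unobstructed designs can be approximated in randomized polynomial time if all clique weights are at least one.

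Our negative results concern the worst case, with unbounded numbers of levels. The reduction in Section 4 uses complete cases that conflict with the observed margins, and does not establish hardness for typical samples from the model. We have also not classified all unobstructed designs under a fixed cell weight below one. The two-way table with weight $1/2$ is the simplest case left open.

## APPENDIX

### A. Graph theory

We use the classical fact that, in a decomposable graph, the common boundary of two disjoint, nonadjacent connected sets having the same boundary is complete [Dirac (1961)].

Say that a connected set $R$ *faces* a connected set $A$ if they are disjoint and nonadjacent, $\mathrm{bd}(R)=\mathrm{bd}(A)$, and every vertex of $R$ is adjacent to every vertex of this boundary. If $R$ is also complete, then so is $\mathrm{cl}(R)$.

**LEMMA A.1.** *A decomposable graph that is not complete has nonempty complete sets $T,T'$ such that $T$ faces a set $A\supseteq T'$ and $T'$ faces a set $A'\supseteq T$.*

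**PROOF.** Suppose that $B$ is connected, and that $Y$ satisfies $\mathrm{bd}(Y)\subseteq\mathrm{cl}(B)$ and $Y\not\subseteq\mathrm{cl}(B)$. Enlarge $B$ to a connected set $A$ that is maximal subject to $Y\not\subseteq\mathrm{cl}(A)$. By maximality, each vertex of $Y\setminus\mathrm{cl}(A)$ is adjacent to all of $\mathrm{bd}(A)$. A component $R$ of $Y\setminus\mathrm{cl}(A)$ has no other neighbours, and so faces $A$.

Apply this first with $Y=V$ and with $B$ a single vertex that has a nonneighbour. We obtain $R$ facing $A$. Apply it again with $B=R$ and $Y=A$, obtaining $R'\subseteq A$ facing $A'\supseteq R$.

If $R$ and $R'$ are complete, we are done. If $R$, say, is not, apply the lemma inductively to the smaller graph $\mathcal G_R$. The sets obtained also serve in $\mathcal G$, since their boundaries all gain the set $\mathrm{bd}(R)$, which is joined to every vertex of $R$. □

**PROOF OF PROPOSITION 2.4.** Suppose that there are both an adapted ordering and an obstruction on $U$. Let $T_j$ be the last block meeting $U$. The neighbours in $U$ of a vertex of $T_j\cap U$ lie in the complete set $T_j\cup P_j$, so that vertex must be $a$ or $b$. Its neighbours in $U$ consequently lie in $P_j$. But some pattern contains the vertex and omits one of these neighbours, which is a contradiction.

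Conversely, suppose that there is no obstruction. Call a nonempty set $T$ *terminal* if $\mathrm{cl}(T)$ is complete and every pattern meeting $T$ contains $\mathrm{bd}(T)$. It is enough to find a terminal set, since it can be placed last and the rest of the graph ordered by induction.

If $\mathcal G$ is complete, $V$ is terminal. Otherwise take $T,T',A,A'$ from Lemma A.1, and suppose that neither $T$ nor $T'$ is terminal. There are then patterns $D,D'$ and vertices

$$a\in T\cap D,\qquad d\in\mathrm{bd}(T)\setminus D,\qquad b\in T'\cap D',\qquad c\in\mathrm{bd}(T')\setminus D'.$$

Every vertex of $A$ is the end of a chordless path that begins $a,d$ and continues within $A$. Since (O1) is absent, $D$ has trace $\{a\}$ on every such path. Thus $D\cap A=\varnothing$, and similarly $D'\cap A'=\varnothing$. In particular $b\notin D$ and $a\notin D'$.

Take such a path $a,d,\dots,b$, and stop it at its first vertex in $D'$. Unless that vertex is $d$, we have (O2). Hence $d\in D'$, and so $d\notin A'$. Since $d$ is adjacent to $a\in A'$, it lies in $\mathrm{bd}(A')=\mathrm{bd}(T')$. By symmetry, $c\in D\cap\mathrm{bd}(T)$.

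Now $c\ne d$, the sets $\{a,c,d\}$ and $\{b,c,d\}$ are complete, and $a,b$ are nonadjacent. The traces of $D$ and $D'$ on these four vertices are $\{a,c\}$ and $\{b,d\}$. This is (O3), again a contradiction.

Finally, in an adapted ordering by single vertices, a pattern containing the later end of an edge also contains the earlier end. So no edge is crossed. If no edge is crossed, the traces of the patterns on any complete set are nested. Each block of an adapted ordering can then be numbered so that these traces are initial segments, and the resulting ordering by single vertices is adapted. □
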